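# Heat-Kernel Entropy Profiles Determine Weighted Measures on Space Forms and Generic Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heat-kernel entropy profile reduces a weighted measure to one number at each diffusion scale. We ask how much of the measure survives. On compact manifolds of constant curvature, we prove that two weighted measures have the same Rényi profiles of all integer orders exactly when their lifts to the universal cover are congruent. The manifolds may differ, and no general-position assumption is made. On a sphere, order two and any one sufficiently large integer order identify a weighted measure among all probability measures, up to isometry, provided it does not lie on a great circle. No fixed finite set of integer orders works for all measures. For a generic metric on any closed manifold of dimension at least two, order two alone determines every atom and weight. In both settings, $2n(m+1)-1$ profile values suffice for $n$ atoms in dimension $m$. The main tool is a rigidity theorem for balanced stars of geodesics.

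## 1 INTRODUCTION

Consider a finitely supported probability measure on a compact Riemannian manifold $\mathcal M$, together with its heat-smoothed density,

$$
P=\sum_{i=1}^n w_i\delta_{x_i},\qquad p_t=\sum_{i=1}^n w_i\,k_t(\cdot,x_i).
$$

We call $P$ a *weighted measure*. You and Cho (2026) summarize it by the order-two Rényi entropy of $p_t$, viewed as a function of $t$. Their profile and the associated geometric effective sample size (gESS) separate several configurations that ordinary effective sample size and mean resultant length confuse. This raises the question of exactly which measures entropy profiles can separate.

There are reasons to expect a large loss of information. Entropy is unchanged by every volume-preserving rearrangement of a density. On a sphere, the order-two profile is equivalent to the distribution of pairwise distances, which does not determine a configuration. For one atom on a flat torus, it is equivalent to the Laplace spectrum, which does not determine the torus.

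We show that higher Rényi orders remove these ambiguities. We also show that a generic metric has no such ambiguity even at order two.

**Contributions.** The paper makes four contributions. First, we classify weighted measures with equal Rényi profiles on all compact manifolds of constant curvature (Theorem 4). This covers spheres, real projective spaces, $SO(3)$, flat tori, and hyperbolic manifolds. Second, two orders suffice on spheres unless the measure lies on a great circle (Theorem 5). Third, order two alone is injective on weighted measures for generic metrics (Theorem 7). Finally, the number of profile values needed is linear in the number of atoms (Corollary 8). Proofs are collected in the appendix.

## 2 RELATED WORK

**Reconstruction from unlabeled distances.** Boutin and Kemper (2004) show that the distance distribution determines generic Euclidean configurations, but not all of them. Edidin and Suresh (2026) treat generic configurations on spheres, and Mémoli and Needham (2022) study metric measure spaces. Gromov's (1999) reconstruction theorem needs no genericity, but it uses the joint law of entire distance matrices. In Euclidean space, the order-$q$ profile gives only the law of one scalar, the variance of $q$ draws. Theorem 4 shows that this smaller amount of data is still complete, including for symmetric and degenerate configurations.

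**Inverse spectral problems.** Wyman and Xi (2023) prove that, for a generic metric, the function $t\mapsto k_t(x,x)$ determines $x$. This is the one-atom case of Theorem 7. We follow their dimension-counting scheme with different perturbations. Chen and Wang (2026) and Assaad (2026) recover geometry from full tensors of eigenfunction products. A profile of integer order retains one contraction of such a tensor at each time. Proposition 2 adapts the Poisson relation of Chazarain (1974) and Duistermaat and Guillemin (1975).

**Entropy along the heat flow.** Guo et al. (2011) conjectured that the Shannon entropy curve determines a law on the line up to isometry. Mansanarez et al. (2023) give partial results, and a recent preprint gives a counterexample (arXiv:2612.27963). We use Rényi entropies and finite supports, in every dimension and with curvature.

## 3 HEAT ENTROPY PROFILES OF HIGHER ORDER

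Throughout, $\mathcal M$ is compact, connected, and boundaryless, with dimension $m$ and volume $V$. Its normalized volume is $\nu$. We write $K_t$ for heat kernels relative to Riemannian volume, and $k_t=VK_t$ on $\mathcal M$. For a probability measure $P$ and $q>1$, set

$$
A_{q,P}(t)=\int_{\mathcal M}p_t^{\,q}\,d\nu,\qquad D_{q,P}(t)=\frac{\log A_{q,P}(t)}{q-1}.
$$

Either function of $t>0$ is the *profile of order $q$*. The case $q=2$ is the profile of You and Cho. On a given homogeneous manifold, it carries the same information as their gESS curve.

Suppose $\mathcal M=\Gamma\backslash\mathbb X$ has constant sectional curvature and universal cover $\mathbb X$. A circle counts as flat. Let $Z\subset\mathbb X$ be the preimage of the support of a weighted measure $P$. If $z$ lies above $x$, put $\omega_z=VP(\{x\})$. The *lift* of $P$ is

$$
\widetilde P=\sum_{z\in Z}\omega_z\delta_z .
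$$

The pullback of $p_t$ is $\sum_z\omega_zK_t(\cdot,z)$. In positive curvature, passing to $\mathbb X$ changes neither the profiles nor the lift, so we take $\Gamma$ trivial. Otherwise $\Gamma$ is torsion-free and acts freely on nonempty finite multisets.

Write a multiset as $\mathbf n=(n_z)$, with order $|\mathbf n|=\sum_z n_z$, and use multi-index notation. For integer $q$, the multinomial theorem and unfolding give

$$
A_{q,P}(t)=\frac{q!}{V}\sum_{\substack{\mathbf n\bmod\Gamma\\|\mathbf n|=q}}\frac{\omega^{\mathbf n}}{\mathbf n!}\,I_{\mathbf n}(t),
\qquad
I_{\mathbf n}(t)=\int_{\mathbb X}\prod_zK_t(y,z)^{n_z}\,dy .
\tag{1}
$$

The task is to isolate individual congruence classes in this sum.

## 4 GEODESIC STARS

In this section, $\mathbb X$ is the unit sphere $S^m$ or the hyperboloid $\mathbb H^m$ in $\mathbb R^{m+1}$, with $m\ge2$.

**Definition 1 (Star).** A *star on $Z\subset\mathbb X$* consists of a center $y$ and vectors $v_1,\dots,v_q\in T_y\mathbb X$ such that $\exp_yv_a\in Z$ and $\sum_av_a=0$. Its *order* is $q$, its *energy* is $\sum_a|v_a|^2$, and its *endpoints* form the multiset of points $\exp_yv_a$.

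The least energy of a star with endpoints $\mathbf n$ is the unnormalized Fréchet variance

$$
E(\mathbf n)=\min_y\sum_zn_z\,d(y,z)^2 .
$$

**Proposition 2 (Star energies as singularities).** For each multiset $\mathbf n$ of order $q$, there is a distribution $T_{\mathbf n}$ on $\mathbb R$, depending only on its congruence class, such that

$$
I_{\mathbf n}(t)=(4\pi t)^{-q/2}\big\langle T_{\mathbf n}(u),e^{-u/4t}\big\rangle .
$$

It is supported in $[E(\mathbf n),\infty)$ and is singular at $E(\mathbf n)$. Each of its singular points is the energy of a star with endpoints $\mathbf n$.

Different stars can have the same energy, and their singularities might cancel. We avoid this by taking multiplicities $n_0\gg n_1\gg\cdots$.

Call a subset of $\mathbb N$ *thin* if it is finite. Call a subset of $\mathbb N^{j+1}$ thin if its section is thin for all but finitely many values of the last coordinate. Other sets are *thick*. Translates and finite unions of thin sets are thin, and $\mathbb N^{j+1}$ is thick.

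**Theorem 3 (Rigidity of stars).** Let $\mathcal Z$ be a finite family of supports of lifts. Let $\delta$ be the least distance between two distinct points belonging to one member. Take distinct points $x_0,\dots,x_r$ of one member with $d(x_0,x_1)=\delta$. Suppose $x_0,\dots,x_\ell$ is a basis of their linear span, where $\ell\ge2$.

Fix positive integers $n_{\ell+1},\dots,n_r$, and let $\mathbf n$ give multiplicity $n_i$ to $x_i$. Then the following holds for all $(n_0,\dots,n_\ell)$ outside a thin set. Every star on a member of $\mathcal Z$ with order $|\mathbf n|$ and energy $E(\mathbf n)$ has endpoints congruent to $\mathbf n$.

Thus two numbers identify the endpoints of the star. Curvature is essential. In a Euclidean square, moving one unit of multiplicity from each end of one diagonal to each end of the other preserves both numbers. The flat case therefore needs a separate argument, based on the coefficients in (1).

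## 5 IDENTIFIABILITY IN CONSTANT CURVATURE

**Theorem 4 (Complete classification).** Let $P$ and $P'$ be weighted measures on compact connected boundaryless manifolds $\mathcal M$ and $\mathcal M'$ of constant sectional curvature. The following are equivalent.

1. $D_{q,P}(t)=D_{q,P'}(t)$ for all integers $q\ge2$ and all $t>0$.
2. An isometry between the universal covers maps $\widetilde P$ to $\widetilde P'$.

On $S^m$ and $\mathbb{RP}^m$, including $SO(3)$ with a bi-invariant metric, every isometry of the cover descends. The profiles then determine $P$ up to an isometry of $\mathcal M$. For one atom on a flat torus, the lift is a lattice, so the profiles determine the torus. In particular, they separate the isospectral tori of Milnor (1964).

The cover cannot be omitted in general. On $\mathbb C/\mathbb Z[i]$, take the uniform measures on the images of $5^{-1}\mathbb Z[i]$ and $(3+4i)^{-1}\mathbb Z[i]$. Their lifts differ by a rotation. Their supports are the nonisomorphic groups $\mathbb Z_5^2$ and $\mathbb Z_{25}$, so no isometry of the torus relates them.

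## 6 SPHERICAL SPECIALIZATION: TWO ORDERS SUFFICE

On a sphere, the competing measure may be arbitrary.

**Theorem 5 (Two-order identifiability).** Let $P$ be a weighted measure on $S^m$ whose support is not contained in a great circle. There is $q_0=q_0(P)$ with the following property. If a Borel probability measure $P'$ on $S^m$ satisfies

$$
D_{2,P'}\equiv D_{2,P}\quad\text{and}\quad D_{q,P'}\equiv D_{q,P}
$$

for one integer $q\ge q_0$, then $P'$ is an orthogonal image of $P$. If $P$ lies on a great circle, the same conclusion holds when the profiles agree at all integer orders.

The next result shows that $q_0$ must depend on $P$, and that finite support cannot be dropped.

**Proposition 6 (Limits of identifiability).**

(a) For all $m\ge2$ and $Q\ge2$, there are noncongruent weighted measures on $S^m$, neither on a great circle, whose profiles agree at orders $2,\dots,Q$.

(b) There are noncongruent smooth densities on $S^{23}$ whose profiles agree at every order.

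Part (a) uses the familiar failure of bounded-order correlations on cyclic groups; see Grünbaum and Moore (1995). Part (b) uses the isoparametric families of Ferus et al. (1981).

## 7 GENERIC METRICS AND FINITELY MANY SCALES

For most metrics, the original profile is already complete.

**Theorem 7 (Generic injectivity at order two).** Let $m\ge2$. There is a residual set of $C^\infty$ metrics on $\mathcal M$ for which $P\mapsto D_{2,P}$ is injective on the set of all weighted measures.

One residual set serves all support sizes, locations, and weights. Once the support size is bounded, finitely many evaluations are enough.

**Corollary 8 (Finitely many values).** Fix $n$ and put $L=2n(m+1)-1$.

(a) Let $\mathcal M$ have constant curvature. For almost every $(q_l,t_l)_{l\le L}\in((1,\infty)\times(0,\infty))^L$, any two measures with at most $n$ atoms and equal values $D_{q_l}(t_l)$ have congruent lifts.

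(b) Let the metric be as in Theorem 7. For almost every $(t_l)_{l\le L}$, the map $P\mapsto(D_{2,P}(t_l))_{l\le L}$ is injective on measures with at most $n$ atoms.

This step is the finite witness principle of Sontag (2002) and Amir et al. (2023).

## 8 DISCUSSION

Entropy profiles were proposed as summaries of diffuseness. The results above show that they also encode the weighted measure. In constant curvature this requires higher orders, while for a generic metric order two is enough.

These are exact uniqueness statements. The proofs give no effective bound on $q_0$, no stability estimate, and no efficient reconstruction algorithm. We also leave open whether one noninteger order, or Shannon entropy, determines every weighted measure on a sphere.

## A PROOFS

We use the following standard facts (Kannai, 1977; Cheeger and Yau, 1981; Berline et al., 1992).

- **(H1)** At distances below the injectivity radius, $K_t=(4\pi t)^{-m/2}e^{-d^2/4t}a_t$. As $t\downarrow0$, $a_t$ converges locally in $C^\infty$ to a positive function.
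- **(H2)** On a compact manifold, at distances at least $r>0$, $K_t$ and its spatial derivatives are $O(e^{-(r^2-\varepsilon)/4t})$ as $t\downarrow0$, for every $\varepsilon>0$.
- **(H3)** On $S^m$ and $\mathbb H^m$, $K_t\ge c\,t^{-m/2}e^{-d^2/4t}$ for $t\le1$ and bounded $d$.
- **(H4)** On a compact manifold and for $t>0$, $K_t$ is continuous in the metric and smooth along smooth finite-dimensional families of metrics. Duhamel's formula gives its derivative.

### A.1 Proof of Proposition 2

Let $W_z(s,y)$ be the kernel of $\cos(s\sqrt{-\Delta})$ with source $z$. The spectral theorem gives

$$
K_t(y,z)=(4\pi t)^{-1/2}\int_{\mathbb R}e^{-s^2/4t}\,W_z(s,y)\,ds .
$$

By finite propagation speed, $W_z$ is supported in $d(y,z)\le|s|$. By propagation of singularities, every $(s,y;\sigma,\eta)$ in its wave front set satisfies

$$
|\eta|=|\sigma|\ne0,\qquad \exp_y(s\eta/\sigma)=z .
\tag{2}
$$

List $\mathbf n$ as $z_1,\dots,z_q$. We use the product and pushforward rules for wave front sets (Hörmander, 1990, Section 8.2). The product $\prod_aW_{z_a}(s_a,y)$ is well defined on $\mathbb R^q\times\mathbb X$, because the nonzero components $\sigma_a$ occupy different coordinates. The map $(s,y)\mapsto|s|^2$ is proper on its support. Let $T_{\mathbf n}$ be the pushforward. It is supported in $[E(\mathbf n),\infty)$ and depends only on the congruence class.

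Test $W_z$ in $s$ against a function $\chi$ supported in $[-R,R]$. By the spectral theorem and Sobolev embedding, the result is bounded by $CR\|\chi\|_{C^N}$ for a fixed $N$. It is supported in a ball of volume at most $Ce^{CR}$. Hence $T_{\mathbf n}$ has finite order and growth at most $e^{C\sqrt u}$, uniformly over multisets of order $q$. Its Laplace transform exists, and the formula for $I_{\mathbf n}$ follows.

Suppose $T_{\mathbf n}$ is singular at $u$. Then there are $\tau\ne0$, a point $(s,y)$ of the support with $|s|^2=u$, and covectors $(\sigma_a,\eta_a)$ such that

$$
\sigma_a=2\tau s_a,\qquad\sum_a\eta_a=0 .
$$

Each covector is zero or satisfies (2). Put $v_a=\eta_a/(2\tau)$. If $s_a\ne0$, then (2) gives $|v_a|=|s_a|$ and $\exp_yv_a=z_a$. If $s_a=0$, then $v_a=0$, and the support condition gives $y=z_a$. These vectors form a star of energy $u$.

Finally, suppose $T_{\mathbf n}$ were smooth near $E=E(\mathbf n)$. It would vanish there to infinite order, so $I_{\mathbf n}(t)=O(t^Ne^{-E/4t})$ for every $N$. However, integrating (H3) over a ball of radius $t$ about a minimizer gives $I_{\mathbf n}(t)\ge c\,t^{m-mq/2}e^{-E/4t}$. This is a contradiction. ∎

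### A.2 Proof of Theorem 3

On $S^m$, the vectors at $y\ne\pm z$ with endpoint $z$ are indexed by $k\in\mathbb Z$. They have squared lengths $(d(y,z)+2\pi k)^2$. Call $(z,k)$ a *leg*, and write $[z]=(z,0)$ for the minimizing leg. On $\mathbb H^m$, the only leg to $z$ is $[z]$.

For an integer combination $\phi$ of legs, let $S_\phi(y)$ be the corresponding combination of squared lengths. The gradient of a squared length is $-2$ times the vector. Hence the center of a star with legs $\phi$ is a critical point of $S_\phi$, and its energy is the critical value.

For $1\le j\le\ell$, let $\Lambda$ be the span of $x_0,\dots,x_j$, and let $\Sigma=\mathbb X\cap\Lambda$. Let $\Pi$ be the projection onto $\Lambda$, orthogonal for the Euclidean or Lorentz form. On the sphere, put $\theta_a(y)=\arcsin\langle a,y\rangle$.

**Lemma 9.** Take finitely many vectors $a=\Pi z$ with $z\in\mathbb X$, where $z\notin\Sigma$ if $j=1$.

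- On $S^m$, assume they are nonzero and distinct up to sign, and consider the functions $\theta_a$ and $\theta_a^2$.
- On $\mathbb H^m$, assume they are distinct, and consider the functions $d(\cdot,z)^2$.

If a linear combination is constant on a nonempty open subset of $\Sigma$, then all its coefficients vanish. For $j=1$, the same holds if it is a polynomial in arc length.

*Proof.* If $j\ge2$, restrict to a generic geodesic of $\Sigma$ that meets the open set. The projected vectors satisfy the hypotheses for $j=1$. So let $j=1$, with arc length $s$.

On the sphere, $\theta_a=\arcsin(|a|\cos(s-s_a))$ with $0<|a|<1$. This is holomorphic for $|\operatorname{Im}s|<\eta_a$, where $\cosh\eta_a=1/|a|$. On the upper boundary, its only singularities are square-root branch points at $s_a+\pi\mathbb Z+i\eta_a$. Its values there alternate between $\pi/2$ and $-\pi/2$. Thus $\alpha\theta_a^2+\beta\theta_a$ is regular at all these points only if $\beta\pm\pi\alpha=0$, that is, $\alpha=\beta=0$.

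On $\mathbb H^m$, the function is $\operatorname{arccosh}^2(A_a\cosh(s-s_a))$ with $A_a>1$. It is holomorphic for $|\operatorname{Im}s|<\eta_a=\arccos(-1/A_a)$. On the upper boundary, its only singularity is a square-root branch point at $s_a+i\eta_a$.

In either case, choose $a$ with least $\eta_a$ among those having a nonzero coefficient. All other terms, and all polynomials, are regular at its branch points. This is a contradiction. ∎

Call $(n_0,\dots,n_\ell)$ *exceptional* if the conclusion of Theorem 3 fails, and choose an offending star for each such vector. Put $\xi_0=\log_{x_0}x_1$. We prove the following claim by induction on $j=1,\dots,\ell$.

**Claim $C_j$.** Fix $n_{j+1},\dots,n_r$, and suppose the exceptional vectors $(n_0,\dots,n_j)$ form a thick set. Then there are a thick subset $H$, a congruent copy $Z'$ of a member of $\mathcal Z$ containing $x_0,\dots,x_j$, and a fixed integer combination $\phi'$ of legs of $Z'$ with the following properties. On $H$, the offending star is congruent to a star with legs

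$$
\sum_{i\le j}n_i[x_i]+\phi' .
$$

The center of this star, and some minimizer defining $E(\mathbf n)$, each have the form

$$
\exp_{x_0}\!\big((n_1/n_0)\,\xi\big),\qquad|\xi-\xi_0|\le n_1^{-1/2}.
\tag{3}
$$

Only $[x_0],\dots,[x_j]$ can have negative coefficients in $\phi'$. Modulo deck transformations, the members of $\mathcal Z$ contain finitely many tuples congruent to $(x_0,\dots,x_j)$. Isometries fixing $x_0,\dots,x_j$ preserve (3). We may therefore take $Z'$ from a fixed finite list.

**Step 1: proof of $C_1$.** Consider any sequence of stars with bounded energy and order $q\to\infty$. The shortest vector tends to zero. After passing to a subsequence and applying deck transformations, the stars lie on one set $Z$ and their centers $y$ converge to some $z_0\in Z$.

Every vector other than $\log_yz_0$ has length at least $\delta-o(1)$, so there are boundedly many of them. Along a further subsequence, they converge to nonzero vectors $v'_a\in T_{z_0}\mathbb X$ with endpoints in $Z$. Put $u'=\sum_a|v'_a|^2$ and $b'=\sum_av'_a$. The balance condition gives $q\log_{z_0}y\to b'$. First variation gives

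$$
|v_a|^2=|v'_a|^2-2\langle v'_a,\log_{z_0}y\rangle+o(1/q).
$$

This also holds for spherical legs ending at $\pm z_0$. When $y\ne z_0$, such a leg follows the great circle through $y$ and $z_0$, and its length is an integer multiple of $\pi$ plus or minus $d(y,z_0)$. The energy is therefore

$$
u'-|b'|^2/q+o(1/q).
\tag{4}
$$

Fix $n_1$ for which infinitely many $n_0$ are exceptional. Apply (4) to the offending stars and to minimizing stars of $\mathbf n$, along a common subsequence. The latter have limits

$$
u=n_1\delta^2+O(1),\qquad b=n_1\xi_0+O(1).
$$

In this step, $O(1)$ is uniform in $n_1$. Equality of energies gives $u'=u$ and $|b'|=|b|$. For large $n_1$, put $e=b'/|b'|$. Then

$$
\sum_a\big(|v'_a|^2-\delta\langle v'_a,e\rangle\big)=u-\delta|b|=O(1).
$$

Each summand is at least $|v'_a|(|v'_a|-\delta)$. The possible lengths form a locally finite subset of $[\delta,\infty)$. Thus vectors longer than $\delta$ are bounded in number and length. Vectors of length $\delta$ belong to a finite set, since $\ell\ge2$ forces $\delta<\pi$ on the sphere. Each contributes $\frac12|v'_a-\delta e|^2$, so all but $O(1)$ of them coincide. Let $z_1$ be their common endpoint.

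The equality $u'=u$ shows that $[z_1]$ has multiplicity $n_1+O(1)$. Equality of orders then gives multiplicity $n_0+O(1)$ for $[z_0]$. Move $(z_0,z_1)$ to $(x_0,x_1)$. Now $b'=n_1\xi_0+O(1)$, so (3) holds for both centers when $n_1$, and then $n_0$, is large. There are finitely many possibilities for $Z'$ and $\phi'$, and one occurs on a thick set. This proves $C_1$.

**Step 2: two identities on $\Sigma$.** Assume the conclusion of $C_j$, and put $\phi=\sum_{i>j}n_i[x_i]$. The coefficients of $\phi$ and $\phi'$ have the same sum. We show that, on a nonempty open subset of $\Sigma$ near $x_0$,

$$
S_{\phi'}=S_\phi,\qquad|\nabla^\perp S_{\phi'}|=|\nabla^\perp S_\phi| ,
\tag{5}
$$

where $\perp$ denotes the component normal to $\Sigma$.

Set $\epsilon_i=n_i/n_{i-1}$ for $1\le i\le j$, $\epsilon_{j+1}=1/n_j$, and $c_i=\epsilon_1\cdots\epsilon_i$. Consider

$$
\Phi(y)=S_{[x_0]}(y)+\sum_{i=1}^jc_iS_{[x_i]}(y)+c_{j+1}S_\phi(y),\qquad y=\exp_{x_0}(\epsilon_1\xi).
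$$

Every squared leg length extends analytically in $(\xi,\epsilon_1)$ near $(\xi_0,0)$, and is independent of $\xi$ at $\epsilon_1=0$. For spherical legs ending at $\pm x_0$, it equals $(\pi k\pm\epsilon_1|\xi|)^2$ for an integer $k$, which is analytic because $\xi_0\ne0$. Hence

$$
\Phi=C(\epsilon)+\epsilon_1^2\Psi(\xi,\epsilon),\qquad\Psi(\xi,0)=|\xi|^2-2\langle\xi_0,\xi\rangle,
$$

with $C$ and $\Psi$ analytic. For small $\epsilon$, $\Psi$ has a unique critical point in a small ball about $\xi_0$, and it is a nondegenerate minimum. The corresponding value $\mathcal E_\phi(\epsilon)$ of $\Phi$ is analytic. Define $\mathcal E_{\phi'}$ in the same way.

Removing a thin set from $H$ makes $\epsilon$ and $n_1^{-1/2}$ as small as required. By (3), the two energies are $n_0\mathcal E_\phi$ and $n_0\mathcal E_{\phi'}$. Thus $\mathcal E_\phi-\mathcal E_{\phi'}$ vanishes at the points coming from a thick set.

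An analytic germ with this property is zero. Otherwise, divide it by the largest possible power of $\epsilon_1$ and let $n_0\to\infty$. This gives a nonzero germ in the other variables that vanishes on a thick set of $(n_1,\dots,n_j)$. Repeating the argument ends with a nonzero constant that vanishes.

Now fix small positive $\epsilon_1,\dots,\epsilon_j$ and expand in $c=c_{j+1}$. Let $y$ and $\mathsf H$ be the critical point and Hessian of $\Phi$ at $c=0$. Then

$$
\mathcal E_\phi=\mathcal E_\phi|_{c=0}+c\,S_\phi(y)-\tfrac12c^2\langle\mathsf H^{-1}\nabla S_\phi,\nabla S_\phi\rangle+O(c^3).
$$

Invariance under the isometries fixing $\Sigma$ pointwise shows that $y\in\Sigma$. It also shows that $\mathsf H$ is block diagonal and is a positive scalar on the normal space.

The vectors $\log_yx_1,\dots,\log_yx_j$ form a basis of $T_y\Sigma$, so the critical-point equation recovers $c_1,\dots,c_j$ from $y$. By invariance of domain, the points $y$ fill an open subset of $\Sigma$. The coefficient of $c$ gives the first identity in (5), and hence equality of tangential gradients. The coefficient of $c^2$ then gives the second.

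**Step 3: counting legs.** Let $N_a(\phi)$ be the total coefficient of the minimizing legs $[z]$ with $\Pi z=a$. When $j=1$, call a leg *axial* if it ends on $\Sigma$. When $j\ge2$, no leg is called axial.

An axial leg has squared length $(s-v)^2$, where $s$ is arc length from $x_0$ toward $x_1$. The possible values of $v$ form a locally finite subset of $\mathbb R\setminus(0,\delta)$. The values $0$ and $\delta$ correspond to $[x_0]$ and $[x_1]$.

Consider the sphere, and choose a representative of each pair $\pm a$. On $\Sigma$, a nonaxial leg with $\Pi z=\pm a$ has squared length $(\theta_a+\pi h)^2$ for some $h\in\mathbb Z+\frac12$. It is minimizing exactly when $|h|=\frac12$. For $a\ne0$, the values $h=-\frac12$ and $h=\frac12$ correspond to $\Pi z=a$ and $\Pi z=-a$.

Let $\gamma$ denote the coefficient of a leg in $\phi'-\phi$. By (5) and Lemma 9,

$$
\sum_{\Pi z=\pm a}\gamma=\sum_{\Pi z=\pm a}\gamma h=0\qquad\text{for each nonaxial class with }a\ne0 .
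\tag{6}
$$

The remaining identity is $\sum_{\rm ax}\gamma(s-v)^2+\pi^2\sum_{\rm nonax}\gamma h^2=0$. Compare powers of $s$ and use $\sum\gamma=0$. We obtain

$$
\sum_{\rm ax}\gamma=\sum_{\rm ax}\gamma v=\sum_{\rm nonax}\gamma=0
\tag{7}
$$

and

$$
\sum_{\rm ax}\gamma\,v(v-\delta)+\pi^2\sum_{\rm nonax}\gamma\,(h^2-\tfrac14)=0 .
\tag{8}
$$

The factors $v(v-\delta)$ and $h^2-\frac14$ are nonnegative. They vanish on every leg that can have a negative coefficient in $\phi'$.

If $j\ge2$, then $\phi$ contributes nothing to (8). Equations (6)–(8) give

$$
\phi'\text{ has only minimizing legs, and }N_a(\phi')=N_a(\phi)\text{ for all }a.
\tag{9}
$$

If $j=1$, the contribution of $\phi$ to (8) does not depend on $n_2$, because $x_2\notin\Sigma$. The legs of $\phi'$ with a positive factor are therefore bounded in number and length, uniformly in $n_2$. Equation (7) then bounds the coefficients of $[x_0]$ and $[x_1]$. Equations (6) and (7) give $N_a(\phi')=N_a(\phi)+O(1)$.

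On $\mathbb H^m$, Lemma 9 directly gives $N_a(\phi')=N_a(\phi)$ for every nonaxial class. The axial parts of (7) and (8) hold as before, without the terms in $h$. The same conclusions follow.

**Step 4: induction.** Let $j<\ell$, and assume the hypothesis of $C_{j+1}$. Apply $C_j$ for infinitely many values $N=n_{j+1}$, with the same $Z'$. Each set $\{z\in Z':\Pi z=a\}$ is finite. By Step 3,

$$
\phi'=\sum_{\Pi z=\Pi x_{j+1}}\beta_z[z]+\psi,\qquad\beta_z\ge0,\qquad\sum_z\beta_z=N+O(1),
$$

where $\psi$ ranges over a finite set independent of $N$.

Write $z^\perp=z-\Pi z$. All points in the sum have $|z^\perp|=|x_{j+1}^\perp|>0$. They lie at a common distance $\rho$ from any given $y\in\Sigma$. Moreover, $\nabla^\perp S_{[z]}=-2\lambda z^\perp$, where $\lambda=\rho/\sin\rho$ or $\rho/\sinh\rho$. Near $x_0$, $\lambda$ is bounded below, and the other legs have bounded gradients. The second identity in (5) yields

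$$
\Big|\sum_z\beta_zz^\perp\Big|=N|x_{j+1}^\perp|+O(1).
$$

Consequently,

$$
\sum_{z,z'}\beta_z\beta_{z'}|z^\perp-z'^\perp|^2
=2\Big(\sum_z\beta_z\Big)^2|x_{j+1}^\perp|^2-2\Big|\sum_z\beta_zz^\perp\Big|^2=O(N).
$$

The largest $\beta_z$ is of order $N$, so all the others are bounded. An isometry fixing $\Sigma$ pointwise moves this $z$ to $x_{j+1}$. For infinitely many $N$, the point $z$ and the remainder $\phi'-N[z]$ are the same. The corresponding thick sections together form a thick set. This proves $C_{j+1}$.

Finally, suppose the exceptional set is thick, and apply $C_\ell$. Since $\ell\ge2$, (9) holds. Every $x_i$ now lies on $\Sigma$, and $\Pi z=x_i$ forces $z=x_i$. Thus $\phi'=\phi$, and the offending star has endpoints congruent to $\mathbf n$. This is a contradiction. ∎

### A.3 Proof of Theorems 4 and 5

**Reductions.** Suppose the lifts are congruent, and identify them. In positive curvature, both profiles are averages of the same function over the sphere. Otherwise, $Z$ is discrete and lies in no proper totally geodesic subspace, so its symmetry group is discrete. The cocompact groups $\Gamma$ and $\Gamma'$ have finite index in it. Both profiles are then averages of the same function over $(\Gamma\cap\Gamma')\backslash\mathbb X$. This proves that 2 implies 1 in Theorem 4.

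Conversely, the small-time law of You and Cho (2026) gives

$$
A_{2,P}(t)=C\,t^{-m/2}\{1+t\operatorname{Scal}/3+O(t^2)\},\qquad C>0 .
$$

Equal profiles therefore force equal dimension and curvature. After a common rescaling, both covers are $S^m$, $\mathbb H^m$, or $\mathbb R^m$.

In the two noncompact cases, it suffices to show that each finite weighted subset of either lift has a congruent copy, with equal weights, in the other. Indeed, exhaust $Z$ by balls and use cocompactness of $\Gamma'$ to take a convergent subsequence of isometries. The limit $g$ maps $Z$ into $Z'$ and preserves weights. Similarly, some isometry $g'$ maps $Z'$ into $Z$.

Put $f=g'g$ and fix $z\in Z$. For some $i<k$, the points $f^iz$ and $f^kz$ lie in one $\Gamma$-orbit. The counts $\#(Z\cap B(f^lz,R))$ are nondecreasing in $l$ and agree at $l=i$ and $l=k$. Thus $f$ maps $Z\cap B(f^iz,R)$ onto $Z\cap B(f^{i+1}z,R)$ for every $R$. Hence $fZ=Z$, and so $g\widetilde P=\widetilde P'$.

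**An identity in nonzero curvature.** Let $\mathcal Z$ contain copies of $Z$ and $Z'$, and take $x_0,\dots,x_r\in Z$ as in Theorem 3. The sum

$$
\frac1V\sum_{\substack{\mathbf n\bmod\Gamma\\|\mathbf n|=q}}\frac{\omega^{\mathbf n}}{\mathbf n!}T_{\mathbf n}
$$

is locally finite, since at most $Ce^{C\sqrt u}$ classes have $E(\mathbf n)\le u$. By (1) and uniqueness of Laplace transforms, the order-$q$ profile determines this distribution.

Suppose the order-$q$ profiles agree, and let $\mathbf n$ be nonexceptional with $|\mathbf n|=q$. By Proposition 2, the terms singular at $E(\mathbf n)$ are exactly those congruent to $\mathbf n$. They are multiples of one distribution, so their total coefficients agree:

$$
\frac1V\sum_\iota\prod_{i=0}^r\omega_{\iota x_i}^{\,n_i}
=\frac1{V'}\sum_{\iota'}\prod_{i=0}^r(\omega'_{\iota'x_i})^{n_i}.
\tag{10}
$$

Here $\iota$ and $\iota'$ range over isometric embeddings of $\{x_0,\dots,x_r\}$ into $Z$ and $Z'$, modulo deck transformations. Every congruent multiset is counted equally often. Let $B$ bound the total number of these embeddings for any two members of $\mathcal Z$.

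Finite unions of translates of thin sets are thin. We can therefore choose $n_1^*,\dots,n_r^*$ so that, for all large $q$, every vector with

$$
n_i\in n_i^*+\{0,\dots,B\}\quad(1\le i\le r),\qquad n_0=q-\sum_{i\ge1}n_i
$$

is nonexceptional. The threshold for $q$ depends only on $\mathcal Z$ and the points $x_i$.

On this box, each term of (10) is an exponential in $(n_1,\dots,n_r)$ with bases $\omega_{\iota x_i}/\omega_{\iota x_0}$. A tensor product of Vandermonde matrices separates distinct base vectors. Retaining the base vector of the identity embedding gives

$$
\frac1V\sum_\iota c_\iota^{\,q}=\frac1{V'}\sum_{\iota'}c_{\iota'}^{\,q}.
\tag{11}
$$

These sums range over the embeddings that multiply all the weights $\omega_{x_i}$ by a common factor, denoted $c_\iota$ or $c_{\iota'}$.

**Negative curvature.** Name the measures so that $Z$ has the smaller minimum distance. Any finite subset of $Z$ can be enlarged to a tuple as in Theorem 3. Equation (11) holds for all large $q$, and its left side contains $c=1$. Distinct exponentials in $q$ are linearly independent, so some $c_{\iota'}$ equals $1$. This is a copy with equal weights. In particular, the minimum distances agree, and we may reverse the roles of the measures. The reduction above applies.

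**Spheres: supports not on a great circle.** Let $P$ and $P'$ be as in the first part of Theorem 5. By the zonal expansion of $k_{2t}$, the order-two profile determines the expectation of every polynomial in $\langle X,Y\rangle$, where $X$ and $Y$ are independent draws. It therefore determines the law of $d(X,Y)$.

The support of this law is the set of distances occurring in the support of the measure. Hence $P'$ has the same finite distance set as $P$. A packing bound limits its number of atoms, so its support belongs to one of finitely many congruence classes. Let $\mathcal Z$ represent these classes. This family depends only on $P$.

Apply (11) with $\{x_0,\dots,x_r\}=Z$, and group embeddings by their images. Dividing by the number of weight-preserving isometries of $Z$ gives

$$
\sum c^{\,q}=1 .
$$

This sum ranges over the subsets of $Z'$ on which $P'$ is $c$ times a congruent copy of $P$. It has at most $B$ terms. The largest factor $c_*$ therefore satisfies $B^{-1/q}\le c_*\le1$.

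Every other such subset contains an atom outside the first. Its factor is at most $(1-c_*)/w_{\min}$, where $w_{\min}$ is the least atom mass of $P$. Thus

$$
1-c_*\le1-c_*^{\,q}\le B\{(1-c_*)/w_{\min}\}^q .
$$

Since $1-c_*\le(\log B)/q$, this forces $c_*=1$ once $q$ exceeds a threshold depending only on $P$. Then $P'$ is congruent to $P$.

**Spheres: supports on a great circle.** Suppose all integer profiles agree. As above, $P'$ is finitely supported. If it does not lie on a great circle, apply the preceding case with the roles reversed. So assume that both measures lie on great circles.

Letting $q\to\infty$ shows that $\max p_t=\max p'_t$. After division by $k_t(x,x)$, this maximum tends to the largest atom mass $w_0$ as $t\downarrow0$. Every maximizer is within $o(\sqrt t)$ of an atom of mass $w_0$. By (H1) and (H2), the density is strictly concave within distance $\sqrt t$ of that atom. Symmetry then places the maximizer on the great circle.

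Along a sequence $t\downarrow0$, the two relevant atoms are fixed. Move both to $s=0$ on one circle. For a signed measure $\mu$ on this circle, let $f_\mu(s)$ be its smoothed density divided by $k_t(x,x)$. Put $\sigma=(P-P')/2$ and $\tau=(P+P')/2$, and split them into even and odd parts under $s\mapsto-s$.

A nonzero odd part has its nearest atom at a distance in $(0,\pi)$. The same holds for a nonzero even part of $\sigma$, which has total mass zero and no atom at $0$. Let $\rho$ denote this distance. For exponentially small $s$, (H1) and (H2) give

$$
f_{\sigma^{\rm even}}(s)\sim Ce^{-\rho^2/4t},\qquad
f'_{\mu^{\rm odd}}(s)\sim Ct^{-1}e^{-\rho^2/4t}\quad(\mu=\sigma,\tau).
\tag{12}
$$

Each nonzero part has its own $\rho$ and its own $C\ne0$. Reflecting $P'$ exchanges the two odd parts, so we may assume $f'_\sigma(0)=O(|f'_\tau(0)|)$.

For $\vartheta\in[-1,1]$, let $s_\vartheta$ maximize $f_{\tau+\vartheta\sigma}$ on $|s|\le\sqrt t$. This point is exponentially small. Uniformly in $\vartheta$,

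$$
s_\vartheta=\frac{2t}{w_0}\{f'_\tau(0)+\vartheta f'_\sigma(0)\}\{1+o(1)\}.
$$

The derivative of the maximum value in $\vartheta$ is $f_\sigma(s_\vartheta)$. The maximum values at $\vartheta=\pm1$ agree, so

$$
0=\frac12\int_{-1}^1f_\sigma(s_\vartheta)\,d\vartheta
=f_\sigma(0)\{1+o(1)\}+\frac{2t}{w_0}f'_\sigma(0)f'_\tau(0)\{1+o(1)\}.
$$

By (12), the first term is zero or asymptotic to $Ce^{-c/t}$. The second is zero or asymptotic to $C't^{-1}e^{-c'/t}$. Nonzero terms of these two forms cannot cancel along a sequence $t\downarrow0$. Both therefore vanish, which forces both parts of $\sigma$ to vanish. This completes Theorem 5 and the positive-curvature case of Theorem 4.

**Zero curvature.** Gaussian integration gives

$$
I_{\mathbf n}(t)=q^{-m/2}(4\pi t)^{-m(q-1)/2}e^{-Q(\mathbf n)/(4qt)},
\qquad Q(\mathbf n)=\sum_{\{z,z'\}}n_zn_{z'}|z-z'|^2 .
$$

Put $L_x(\mathbf n)=\sum_zn_z|z-x|^2$. Consider the $\Gamma$-classes of tuples $(z_1,\dots,z_j;\mathbf n)$, where the $z_i\in Z$ are distinct and $\mathbf n$ is a multiset of order $N$ in the rest of $Z$. The *record* of a class consists of the weights and mutual distances of the $z_i$, together with

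$$
L_{z_1}(\mathbf n),\dots,L_{z_j}(\mathbf n),\ Q(\mathbf n).
$$

Let $\mathcal D_{j,N}$ be the measure obtained by placing mass $V^{-1}\omega^{\mathbf n}/\mathbf n!$ at the record of each class. By (1) and Laplace uniqueness, the profiles determine $\mathcal D_{0,N}$ for $N\ge2$. We show that the measures $\mathcal D_{j,N}$ for large $N$ determine $\mathcal D_{j+1,N'}$ for every $N'\ge0$.

Fix the weights and distances of the $z_i$. Fix $C$, and restrict to records whose other coordinates are at most $CN$. If $\delta$ is the minimum distance in $Z$, then

$$
Q(\mathbf n)\ge\tfrac12\delta^2N\big(N-\max_zn_z\big).
$$

For large $N$, the multiset therefore consists of a unique point $z$ with multiplicity $N-N'$ and a remainder $\mathbf n'$ of bounded order $N'$. Moreover,

$$
\begin{aligned}
L_{z_i}(\mathbf n)&=(N-N')|z-z_i|^2+L_{z_i}(\mathbf n'),\\
Q(\mathbf n)&=(N-N')L_z(\mathbf n')+Q(\mathbf n').
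\end{aligned}
\tag{13}
$$

These formulas bound all distances involved. Hence the class of $(z_1,\dots,z_j,z;\mathbf n')$ lies in a finite set independent of $N$.

The expressions in (13) are affine in $N$, and distinct affine functions eventually differ. For each prescribed vector of affine functions and all large $N$, we can thus read from $N!\,\mathcal D_{j,N}$ the finite sum

$$
\frac1V\sum\omega_z^{N-N'}\,N(N-1)\cdots(N-N'+1)\,\frac{\omega^{\mathbf n'}}{\mathbf n'!}
$$

over the classes producing that vector. The sequences $\omega^NN(N-1)\cdots(N-N'+1)$ are linearly independent on every tail, for distinct pairs $(\omega,N')$ with $\omega>0$. We therefore recover the total mass for each $(\omega_z,N')$. Given $N'$, the slopes and intercepts in (13) supply the rest of the new record. This determines $\mathcal D_{j+1,N'}$.

By induction, the profiles determine $\mathcal D_{j,0}$ for all $j\ge1$. The atoms of these measures list all finite weighted subsets of the lift up to congruence. The reduction above completes Theorem 4. ∎

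### A.4 Proof of Proposition 6

(a) Take a regular $R$-gon on a great circle, with $R>Q^2$. Give the vertex at angle $s$ the mass

$$
\frac1{2R}\Big\{1+\tfrac13\cos s+\tfrac13\cos(Qs+\varphi)\Big\}.
$$

Put the remaining mass $\frac12$ at a point orthogonal to the plane of the circle.

Expand $A_q$ over ordered $q$-tuples of atoms, and expand each vertex mass into the frequencies $0,\pm1,\pm Q$. The heat integrals are invariant under simultaneous rotation of the polygon. Only terms whose frequencies sum to zero modulo $R$ survive. For $q\le Q$, this sum must be exactly zero.

If a frequency $\pm Q$ occurs, at most $Q-1$ frequencies equal $\pm1$. Hence $Q$ and $-Q$ occur equally often, and $\varphi$ cancels. The choices $\varphi=0$ and $\varphi=\pi/2$ have different largest vertex masses, so they are not congruent.

(b) Ferus et al. (1981) construct two noncongruent isoparametric families in $S^{23}$ with four principal curvatures and multiplicities $(4,7)$. They are the level sets of two functions satisfying the same equations,

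$$
|\nabla f|^2=16(1-f^2),\qquad\Delta f=c-104f .
$$

Put $M_j=\int f^j\,d\nu$. Integration by parts gives $(104+16j)M_{j+1}=cM_j+16jM_{j-1}$. Both functions therefore have the same law under $\nu$.

For small $\varepsilon>0$, the densities $1+\varepsilon(f-c/104)$ evolve into $1+\varepsilon e^{-104t}(f-c/104)$. Their profiles agree at every order. Their families of level sets are not congruent. ∎

### A.5 Proof of Theorem 7

Let $\mathcal B_N$ be the manifold of parameters $\zeta=(z_i,a_i,b_i)_{i\le N}$, where the $z_i\in\mathcal M$ are distinct, $a_i,b_i\in\mathbb R$, and $a_1^2\ne b_1^2$. Define

$$
G(g,\zeta,t)=\sum_{i,j}(a_ia_j-b_ib_j)K^g_t(z_i,z_j).
$$

Two distinct weighted measures with equal order-two profiles give some $N$ and $\zeta\in\mathcal B_N$ with $G(g,\zeta,\cdot)\equiv0$. For compact $\mathcal C\subset\mathcal B_N$, the metrics admitting such a $\zeta\in\mathcal C$ form a closed set, by (H4). By countable exhaustion, it suffices to show that this set has empty interior.

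Fix $g$ and $\zeta$, and put $\rho=d(z_1,\cdot)$. Choose $r$ so that $5r$ is less than the injectivity radius and every distance $d(z_1,z_i)$, $i\ne1$. Let $\chi_r\ge0$ be smooth and positive exactly on $r<\rho<2r$. Set

$$
h_r=\chi_r\,(d\rho\otimes d\rho-g/m).
$$

This tensor is traceless, so it does not change the volume form to first order. Duhamel's formula gives

$$
\partial_{h_r}G=\sum_{i,j}(a_ia_j-b_ib_j)\int_0^t\!\!\int h_r\big(\nabla K_s(z_i,\cdot),\nabla K_{t-s}(z_j,\cdot)\big)\,d\mathrm{vol}\,ds .
$$

On the annulus, (H1) gives $\nabla K_s(z_1,\cdot)=-\frac{\rho}{2s}K_s(z_1,\cdot)\{\nabla\rho+o(1)\}$ as $s\downarrow0$. By (H2), the other gradients are exponentially smaller. Therefore

$$
\partial_{h_r}G=(a_1^2-b_1^2)\Big\{1-\frac1m+o(1)\Big\}\int_0^t\!\!\int\frac{\chi_r\rho^2}{4s(t-s)}K_s(z_1,\cdot)K_{t-s}(z_1,\cdot)\,d\mathrm{vol}\,ds .
$$

The integrand is nonnegative, and the infimum of $\rho^2/(4s)+\rho^2/(4(t-s))$ on its support is $r^2/t$. Since $m\ge2$,

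$$
\lim_{t\downarrow0}t\log|\partial_{h_r}G(g,\zeta,t)|=-r^2 .
$$

Distinct radii thus give linearly independent functions of $t$. Take $J=\dim\mathcal B_N+1$ radii, and choose times $t_1,\dots,t_J$ at which the resulting $J\times J$ matrix of derivatives is invertible.

Keeping these tensors and times fixed, the matrix remains invertible on a compact neighborhood of $\zeta$. Cover $\mathcal C$ by the interiors of finitely many such neighborhoods, and let $\mathcal H$ be the span of all tensors used. On each neighborhood, and for $h\in\mathcal H$ near zero, the map

$$
(h,\zeta)\longmapsto\big(G(g+h,\zeta,t_l)\big)_{l\le J}
$$

is a submersion. Its zero set has dimension $\dim\mathcal H-1$, so its projection to $\mathcal H$ is null. Hence there are metrics arbitrarily close to $g$ for which no $\zeta\in\mathcal C$ has $G\equiv0$. ∎

### A.6 Proof of Corollary 8

Allowing repeated locations, pairs of measures with at most $n$ atoms are parametrized by a manifold of dimension $2(nm+n-1)=L-1$. For a parameter $\zeta$, let $F(\zeta,\theta)$ be the difference of the two values of $A_q(t)$. Here $\theta=(q,t)$ in (a), while $\theta=t$ and $q=2$ in (b). The function $F$ is smooth, and it is analytic in $\theta$.

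Suppose $F(\zeta,\cdot)\not\equiv0$, but it vanishes at $\theta_1,\dots,\theta_L$. By analyticity, there are multi-indices $\alpha_l$ such that

$$
\partial_\theta^{\alpha_l}F(\zeta,\theta_l)=0,\qquad\nabla_\theta\partial_\theta^{\alpha_l}F(\zeta,\theta_l)\ne0,\qquad l=1,\dots,L .
$$

For fixed multi-indices, these conditions define a submanifold of codimension $L$ in the variables $(\zeta,\theta_1,\dots,\theta_L)$. Since $\zeta$ has dimension $L-1$, its projection to $(\theta_1,\dots,\theta_L)$ is null.

There are countably many choices of multi-indices. Outside one null set, equality of the $L$ values therefore implies $F(\zeta,\cdot)\equiv0$, for all $\zeta$ simultaneously. Theorems 4 and 7 give the conclusions. ∎
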